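\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Le}{\mathrm{L}}
\newcommand{\Ri}{\mathrm{R}}
\newcommand{\Var}[1]{\mathbb{R}^{n_1\times\cdots\times n_d}_{\le #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the angle condition for rounding in the tensor-train format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a short proof is given of the theorem of Vermeylen and Van Barel (2024) that tensor-train (TT) rounding is an approximate projection satisfying an angle condition. The original proof describes an exact projection by means of a structure theorem for stationary points on the fixed-rank manifold. The present proof consists of a telescoping identity, an averaging inequality, and one application of the Eckart--Young theorem. It gives the same constant, uses no tangent spaces or matrix inverses, and covers rank-deficient tensors. Additionally, we show that the constant is attained for a large family of ranks. The structure theorem, although no longer needed, also receives a short proof.
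\end{abstract}

\section{Introduction}

We consider the problem of approximating a real tensor $A$ of order $d\ge2$ and TT-rank at most $r'=(r_1',\dots,r_{d-1}')$ by a tensor of TT-rank at most $r=(r_1,\dots,r_{d-1})$, where $1\le r_i\le r_i'$ for all $i$:
\begin{equation}\label{eq:problem}
\min_{X\in\Var{r}}\|A-X\|.
\end{equation}
The norm is the Frobenius norm. The \emph{TT-rank} of $X$ lists the ranks of the unfoldings
\[
X^{<i>}:=\mathrm{reshape}(X,\;n_1\cdots n_i\times n_{i+1}\cdots n_d),\qquad i=1,\dots,d-1,
\]
and $\Var{r}$ is the set of tensors with $\rank X^{<i>}\le r_i$ for all $i$.

In practice, a solution $\hat X$ of \eqref{eq:problem} is replaced by the output $X$ of the \emph{TT-rounding} algorithm of Oseledets \cite{Ose}. Vermeylen and Van Barel use this algorithm in their rank-adaptive method for tensor completion, and justify it by proving \cite[Theorem 3.5]{VV} that
\begin{equation}\label{eq:main}
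\langle A,X\rangle=\|X\|^2,\qquad \|X\|\ge\omega\|\hat X\|,\qquad\text{where}\quad
\omega:=\sqrt{\prod_{i=2}^{d-1}\frac{r_i}{r_i'}}.
\end{equation}
This is an \emph{angle condition} in the sense of Schneider and Uschmajew \cite{SU}. Conditions of this kind are also known for approximate projections onto tangent cones, both in the TT format for $d=3$ \cite{Kut,VOV} and in the Tucker format \cite{GPY}.

The only proof of \eqref{eq:main} known to us is the one in \cite{VV}. For the equality, it inverts the matrices of retained singular values and expands $A$ into $2^{d-1}$ terms. For the inequality, it first derives a structure theorem for stationary points \cite[Theorem 3.2]{VV} from parametrizations of the tangent space. That theorem expresses $\hat X$ in the factors of $A$ and $d-1$ oblique projectors, which are then removed one by one in a chain of norm estimates.

We show that these steps can all be avoided. The equality follows by moving the factors of $X$ across the inner product. For the inequality, the TT structure of $\hat X$ is irrelevant: its first unfolding has rank at most $r_1$, so it cannot do better than the first SVD of the algorithm.

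The ingredients are classical. Comparing a best TT approximation with a best approximation of an unfolding is how quasi-optimality is proved in \cite[Corollary 2.4]{Ose}, and the orthonormal factors are also removed one at a time in \cite[Theorem 2.2]{Ose}. Solving a matrix relaxation and then losing one dimension factor per step is a familiar scheme in rank-one approximation \cite{HLZ}. The factor $r_i/r_i'$ per step is the one part of the argument that we keep from \cite{VV}; see also \cite[Lemma 1]{VOV}. Our contribution is the observation that these ingredients suffice, together with an example in which $\omega$ is attained.

First, the preliminaries are collected in Section~\ref{sec:prelim}. Then, \eqref{eq:main} is proved in Section~\ref{sec:reduction}. The remaining results are complements on which this proof does not depend: the example is given in Section~\ref{sec:sharp}, and the structure theorem is reproved in Section~\ref{sec:stationary}.

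\section{Preliminaries}\label{sec:prelim}

In this section, we fix the notation, which follows \cite{VV}, and recall the few facts that are needed about orthogonal factors, the SVD, and projections.

\subsection{Notation}

For a tensor $Y$, the matrix $Y^\Le$ has the first index of $Y$ as its row index and all other indices as its column index. The matrix $Y^\Ri$ has the last index as its column index and all others as its row index. The product $Y\cdot Z$ contracts the last index of $Y$ with the first index of $Z$, and is thus a reshaping of $Y^\Ri Z^\Le$. Reshaping does not change inner products.

\subsection{Properties of the tensor-train decomposition}

A \emph{tensor-train decomposition (TTD)} with sizes $(p_1,\dots,p_{d-1})$ is a product $Y=Y_1\cdots Y_d$ of factors $Y_i\in\mathbb{R}^{p_{i-1}\times n_i\times p_i}$, where $p_0=p_d=1$. We write $Y_{i:j}:=Y_i\cdots Y_j$, and an empty product equals $1$. Since $Y^{<i>}=(Y_{1:i})^\Ri(Y_{(i+1):d})^\Le$, the sizes bound the TT-rank.

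A prime on a factor $Y_i'$ indicates that $(Y_i')^\Ri$ has orthonormal columns, and a double prime that $(Y_i'')^\Le$ has orthonormal rows. Consequently,
\begin{equation}\label{eq:isometry}
Z\mapsto Y_i'\cdot Z\quad\text{and}\quad Z\mapsto Z\cdot Y_i''\quad\text{preserve inner products.}
\end{equation}
Applying this repeatedly shows that $(Y''_{i:d})^\Le$ has orthonormal rows. Every $A\in\Var{r'}$ has a TTD $A=\dot A_1\cdot A''_{2:d}$ with sizes at most $r'$ \cite{Ose}. This is the form in which $A$ is passed to the rounding algorithm.

\subsection{Truncated singular value decomposition}

We write $[U,S,V]=\mathrm{SVD}_s(M)$ for any choice of $s$ leading singular triplets of a matrix $M$. Zero singular values are allowed, and if $M$ has fewer than $s$ rows or columns, then all triplets are kept. The matrices $U$ and $V$ have orthonormal columns, and $U^\top M=SV^\top$. The Eckart--Young theorem \cite{EY} states that
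\begin{equation}\label{eq:EY}
\|M-N\|^2\ge\|M\|^2-\|S\|^2\qquad\text{whenever }\rank N\le s.
\end{equation}

\subsection{Approximate projection}

A solution $\hat X$ of \eqref{eq:problem} exists because the feasible set is closed, and is called an \emph{exact projection} of $A$. All multiples of $\hat X$ are feasible, so $t\mapsto\|A-t\hat X\|^2$ is minimal at $t=1$. Hence $\langle A,\hat X\rangle=\|\hat X\|^2$, or equivalently,
\begin{equation}\label{eq:cone}
\|A-\hat X\|^2=\|A\|^2-\|\hat X\|^2.
\end{equation}
A set-valued map into $\Var{r}$ is an \emph{approximate projection} with constant $\omega$ if every image $X$ of every $A\ne0$ satisfies the angle condition $\langle A,X/\|X\|\rangle\ge\omega\|\hat X\|$. This follows from \eqref{eq:main}. Indeed, if $A\neq0$, then keeping one nonzero entry of $A$ is a better approximation than $0$, so $\hat X\ne0$ and therefore $X\ne0$.

\section{Methodology}

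In this section, we first prove the angle condition. Afterwards, we discuss its sharpness and the stationary points of the approximation problem.

\subsection{Rank reduction}\label{sec:reduction}

The rounding algorithm is recalled in Algorithm~\ref{alg:round}, in the form used in \cite{VV}.

\begin{algorithm}[h]
\caption{TT-rounding \cite[Algorithm 2]{Ose}}\label{alg:round}
\begin{algorithmic}[1]
\Require $A=\dot A_1\cdot A''_{2:d}$ with sizes at most $r'$, and a target rank $r\le r'$
\For{$i=1,\dots,d-1$}
\State $[(X_i')^\Ri,S_i,V_i]\gets\mathrm{SVD}_{r_i}(\dot A_i^\Ri)$;
\State $\dot A_{i+1}\gets S_iV_i^\top\cdot A_{i+1}''$;
\EndFor
\Ensure $X=X'_{1:(d-1)}\cdot\dot A_d\in\Var{r}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{Angle condition \cite[Theorem 3.5]{VV}}]\label{thm:angle}
Let $A\in\Var{r'}$, let $X$ be any output of Algorithm~\ref{alg:round}, and let $\hat X$ be any exact projection of $A$ onto $\Var{r}$. Then
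\[
\langle A,X\rangle=\|X\|^2\qquad\text{and}\qquad\|X\|^2\ge\Bigg(\prod_{i=2}^{d-1}\frac{r_i}{r_i'}\Bigg)\|\hat X\|^2.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:isometry}, we have $\|X\|=\|\dot A_d\|$ and $\|\dot A_{i+1}\|=\|S_i\|$. Let $H_i:=(A''_{(i+1):d})^\Le$.

For the equality, define
\[
g_i:=\big\langle \dot A_i\cdot A''_{(i+1):d},\;X'_{i:(d-1)}\cdot\dot A_d\big\rangle,\qquad i=1,\dots,d.
\]
For $i<d$, with $U:=(X_i')^\Ri$ and $Z:=(X'_{(i+1):(d-1)}\cdot\dot A_d)^\Le$, lines 2 and 3 of the algorithm give
\[
g_i=\langle\dot A_i^\Ri H_i,\,UZ\rangle=\langle U^\top\dot A_i^\Ri H_i,\,Z\rangle=\langle S_iV_i^\top H_i,\,Z\rangle=g_{i+1}.
\]
Thus $\langle A,X\rangle=g_1=g_d=\|\dot A_d\|^2=\|X\|^2$.

For the inequality, note that $\dot A_i^\Ri$ has at most $r_i'$ columns. Its $r_i$ largest squared singular values therefore make up at least the fraction $r_i/r_i'$ of their total, that is, $\|\dot A_{i+1}\|^2\ge(r_i/r_i')\|\dot A_i\|^2$. Applying this for $i=2,\dots,d-1$ gives
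\[
\|X\|=\|\dot A_d\|\ge\omega\|\dot A_2\|=\omega\|S_1\|.
\]
Finally, $A^{<1>}=\dot A_1^\Ri H_1$ has the same nonzero singular values as $\dot A_1^\Ri$, because $H_1$ has orthonormal rows. Since $\rank\hat X^{<1>}\le r_1$, we obtain from \eqref{eq:EY} and \eqref{eq:cone} that
\[
\|A\|^2-\|S_1\|^2\le\|A-\hat X\|^2=\|A\|^2-\|\hat X\|^2.
\]
Hence $\|S_1\|\ge\|\hat X\|$, and $\|X\|\ge\omega\|\hat X\|$.
\end{proof}

The proof does not require that $A$ or $\hat X$ attains its rank bound, or that the $S_i$ are invertible.

It also applies if $A\in\Var{r'}$ is stored in a TTD with sizes larger than $r'$, because the number of columns was used only to bound $\rank\dot A_i^\Ri$. Indeed, step $j$ applies the transpose of $(X_j')^\Ri$ to the first two indices of $\dot A_j\cdot A''_{(j+1):d}$. The steps $j<i$ thus act only on the rows of $A^{<i>}$, so that $\dot A_i^\Ri H_i=KA^{<i>}$ for some matrix $K$. It follows that $\dot A_i^\Ri=KA^{<i>}H_i^\top$ has rank at most $r_i'$.

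\subsection{Sharpness of the constant}\label{sec:sharp}

The proof suggests what a worst case looks like: the first SVD discards a part of $A$ of low rank, and in each later SVD all singular values are equal. The next proposition realizes this.

\begin{proposition}
Let $d\ge3$ and $r_0':=r_d':=1$. Suppose that $r_1'\ge2r_1$, that $r_i'>r_i$ for $i=2,\dots,d-1$, and that $n_i\ge r_{i-1}'r_i'$ for $i=1,\dots,d$. Then there are a nonzero $A\in\Var{r'}$ and an output $X$ of Algorithm~\ref{alg:round} with $\|X\|=\omega\|\hat X\|$.
\end{proposition}

\begin{proof}
Label $r_{i-1}'r_i'$ of the values of the $i$th index by the pairs $(a,b)$ with $1\le a\le r_{i-1}'$ and $1\le b\le r_i'$. Define $G_i\in\mathbb{R}^{r_{i-1}'\times n_i\times r_i'}$ by
\[
G_i\big(a,(a,b),b\big):=
\begin{cases}
1&\text{if } i=1\text{ and }b\le2r_1,\\
1/\sqrt{r_i'}&\text{if } i\ge2\text{ and }a\le r_{i-1},\\
1&\text{if } i\ge2,\ a>r_{i-1},\text{ and }b=r_i',
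\end{cases}
\]
and let all other entries be zero. For $i\ge2$, the rows of $G_i^\Le$ are unit vectors with disjoint supports. Thus $A:=G_1\cdots G_d$ is a valid input.

We claim that the algorithm can choose $S_iV_i^\top=c_i\,[\,I_{r_i}\ \ 0\,]$, with $c_i>0$, in every step. The matrix $G_1^\Ri$ has $2r_1$ orthonormal columns, followed only by zero columns, so the claim holds for $i=1$ with $c_1=1$. If it holds for $i-1$, then $\dot A_i$ consists of the slices $a\le r_{i-1}$ of $c_{i-1}G_i$. The $r_i'$ columns of $\dot A_i^\Ri$ then have disjoint supports and the same positive norm. This proves the claim for $i$, and shows that $\|\dot A_{i+1}\|^2=(r_i/r_i')\|\dot A_i\|^2$. Hence $\|X\|^2=\omega^2\|S_1\|^2=\omega^2r_1$.

On the other hand, $A$ has the entry $1$ at each of the $r_1$ positions
\[
\big((1,b),\,(b,r_2'),\,(r_2',r_3'),\,\dots,\,(r_{d-1}',r_d')\big),\qquad r_1<b\le2r_1.
\]
Let $Y$ be $1$ at these positions and zero elsewhere. The positions differ only in the first two indices, so $Y$ has TT-rank at most $(r_1,1,\dots,1)\le r$. Since $\|A-Y\|^2=\|A\|^2-r_1$, equation \eqref{eq:cone} gives $\|\hat X\|^2\ge r_1$. Thus $\|X\|\le\omega\|\hat X\|$, and equality holds by Theorem~\ref{thm:angle}.
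\end{proof}

\subsection{Stationary points}\label{sec:stationary}

The structure theorem of \cite{VV} also motivates the rank estimation in that paper, so we give a short proof of it as well. The idea is to vary one factor at a time, as in the alternating linear scheme \cite{HRS2}.

The tensors of TT-rank exactly $r$ form a smooth embedded manifold \cite{HRS1}. As in \cite{VV}, such a tensor is written in its standard orthogonalized forms
\begin{equation}\label{eq:orth}
X=X'_{1:(i-1)}\cdot\dot X_i\cdot X''_{(i+1):d},\qquad
\dot X_i=X_i'\cdot Q_i\ \ (i<d),\qquad
\dot X_i=Q_{i-1}\cdot X_i''\ \ (i>1),
\end{equation}
with invertible $Q_i\in\mathbb{R}^{r_i\times r_i}$. For $A$ of TT-rank exactly $r'$, the corresponding objects are denoted by $A_i'$, $\dot A_i$, $A_i''$, and $Q_i'$. In this subsection, $\dot A_i$ is thus a factor of $A$ itself, not an iterate of Algorithm~\ref{alg:round}. Let $B_1:=C_d:=1$ and, for $i=1,\dots,d-1$,
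\begin{align*}
B_{i+1}&:=\big((A'_{1:i})^\Ri\big)^\top(X'_{1:i})^\Ri,&
C_i&:=(A''_{(i+1):d})^\Le\big((X''_{(i+1):d})^\Le\big)^\top,\\
D_i&:=(C_iQ_i^{-1})(B_{i+1}^\top Q_i'),&
E_i&:=(Q_i'C_i)(Q_i^{-1}B_{i+1}^\top).
\end{align*}

\begin{theorem}[{\cite[Theorem 3.2]{VV}}]
If $X-A$ is orthogonal to the tangent space of the fixed-rank manifold at $X$, then:
\begin{enumerate}
\item[(a)] $\dot X_i=B_i^\top\cdot\dot A_i\cdot C_i$ for all $i$, and $Q_i=B_{i+1}^\top Q_i'C_i$ for $i<d$;
\item[(b)] $X_i'=B_i^\top\cdot A_i'\cdot Q_i'C_iQ_i^{-1}$ for $i<d$, and $X_i''=Q_{i-1}^{-1}B_i^\top Q_{i-1}'\cdot A_i''\cdot C_i$ for $i>1$;
\item[(c)] $X=A_1'\cdot E_1\cdots A_{i-1}'\cdot E_{i-1}\cdot\dot A_i\cdot D_i\cdot A_{i+1}''\cdots D_{d-1}\cdot A_d''$ for all $i$;
\item[(d)] $B_2=Q_1'C_1Q_1^{-1}$ and $C_{d-1}=(Q_{d-1}^{-1}B_d^\top Q_{d-1}')^\top$, and both have orthonormal columns;
\item[(e)] $D_i$ and $E_i$ have the eigenvalues $1$ and $0$ with multiplicities $r_i$ and $r_i'-r_i$. In the definition of each, the columns of the first bracket are right eigenvectors, and the rows of the second bracket are left eigenvectors, for the eigenvalue $1$.
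\end{enumerate}
\end{theorem}

\begin{proof}
Let $T:=X'_{1:(i-1)}\cdot W\cdot X''_{(i+1):d}$, with $W$ arbitrary. The tensor $X+tT$ has a TTD with sizes $r$, and small perturbations cannot lower a matrix rank. Its TT-rank is therefore $r$ for small $|t|$, so $T$ is a tangent vector. Summing over all indices but the $i$th gives
\[
\langle\dot X_i,W\rangle=\langle X,T\rangle=\langle A,T\rangle=\langle B_i^\top\cdot\dot A_i\cdot C_i,W\rangle.
\]
For $i<d$, take in particular $W=X_i'\cdot M$, so that $T=X'_{1:i}\cdot M\cdot X''_{(i+1):d}$. With $A=A'_{1:i}\cdot Q_i'\cdot A''_{(i+1):d}$, the same summation gives $\langle Q_i,M\rangle=\langle B_{i+1}^\top Q_i'C_i,M\rangle$. As $W$ and $M$ are arbitrary, (a) follows.

Inserting the last two relations of \eqref{eq:orth}, for $X$ and for $A$, in (a) gives (b). Inserting (a) and (b) in the first relation gives (c).

By (b), $(X_1')^\Ri=(A_1')^\Ri K$ with $K=Q_1'C_1Q_1^{-1}$. Both unfoldings have orthonormal columns, so $K=B_2$ and $K^\top K=I$. The same argument for the rows of $(X_d'')^\Le$ and $(A_d'')^\Le$ completes (d).

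Lastly, each of $D_i$ and $E_i$ is defined as a product $FG$ of size $r_i'\times r_i'$, and $GF=I_{r_i}$ by (a). Hence $(FG)F=F$ and $G(FG)=G$, and $FG$ is idempotent of rank $r_i$. This is (e).
\end{proof}

\section{Conclusions}

The angle condition of Vermeylen and Van Barel for TT-rounding was proved, with the same constant and without nondegeneracy assumptions, from elementary properties of the matrix SVD. The first truncation retains at least the norm of an exact projection, and each later truncation retains at least the fraction $r_i/r_i'$ of the remaining squared norm. An explicit family of tensors shows that the resulting constant cannot be improved in general. The description of the stationary points is independent of the angle condition and follows from varying one factor at a time.

\end{document}
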